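\documentclass{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm,booktabs,tikz}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\val}[2]{\langle #1,\,#2\rangle}
\newcommand{\dev}[1]{\Gamma_{#1\rightarrow\emptyset}}
\newcommand{\sig}{\ensuremath{\Sigma_2^p}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\title{The Core of Min-Based Altruistic Coalition Formation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the min-based altruistic coalition formation games of Kerkmann, Cramer, and Rothe~\cite{KCR}, a player cares about her worst-off friend, whichever coalition that friend belongs to. The core is known to be nonempty for selfish-first players. We settle the existence question for the other two degrees of altruism. Under equal treatment, the core is always nonempty, and every sequence of deviations by blocking coalitions ends in it. This holds for arbitrary valuations on an undirected network of friends, provided that nobody is hurt by the departure of enemies. Under altruistic treatment, the core can be empty, and deciding whether it is nonempty is \sig-complete, already for the standard friend-oriented valuations. For the strict core, the existence problem is \sig-complete under both of these degrees of altruism.
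\end{abstract}

\section{Introduction}

A partition of a set of players into coalitions is \emph{core stable} if there is no group whose members would all gain by breaking away together. We study whether such a partition exists when the players are altruistic.

The starting point is the friend-oriented model of Dimitrov \emph{et al.}~\cite{DBHS}, in which a player first wants many friends and then few enemies in her coalition. Nguyen \emph{et al.}~\cite{NRRRS} let the players also care about the friends in their own coalition. Kerkmann, Cramer, and Rothe~\cite{KR,KCR} extended this concern to \emph{all} friends and thereby obtained \emph{altruistic coalition formation games} (ACFGs). Their min-based games come in three degrees of altruism. A \emph{selfish-first} (SF) player consults her worst-off friend only to break ties. Under \emph{equal treatment} (EQ), she maximizes the least value among her friends and herself. Under \emph{altruistic treatment} (AL), she maximizes the least value among her friends and uses her own value to break ties.

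\begin{example}\label{ex:intro}
Consider the network of friends in Figure~\ref{fig:intro}, where a friend in one's coalition is worth $5$ and an enemy is worth $-1$. In $\{\{1,2,3,4\},\{5\}\}$, the players' values are $(15,15,15,15,0)$. If $4$ and $5$ form a coalition, the values become $(10,10,10,5,5)$. Under EQ, the utilities of both deviators rise from $0$ to $5$. Under AL, player $4$ still wants to help, but player $5$ declines, because her only friend would drop from $15$ to $5$.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\node (1) at (0,0) {$1$}; \node (2) at (1,0.6) {$2$};
\node (3) at (1,-0.6) {$3$}; \node (4) at (2,0) {$4$};
\node (5) at (3.2,0) {$5$};
\draw (1)--(2) (1)--(3) (1)--(4) (2)--(3) (2)--(4) (3)--(4) (4)--(5);
\end{tikzpicture}
\caption{Network of friends for Example~\ref{ex:intro}}\label{fig:intro}
\end{figure}

Kerkmann \emph{et al.}~\cite{KCR} showed that the connected components of the network form a strictly core stable partition under SF, and that this partition can be blocked under EQ and AL. They left open whether some other partition is then stable. We show that the two min-based models, similar as they look, have opposite answers.

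\subsection{Related Work}

Verifying core stability in ACFGs is coNP-complete. This is due to Kerkmann \emph{et al.}~\cite{KCR} for SF and to Hoffjan \emph{et al.}~\cite{HKR} for EQ and AL. Rothe and Schlotter~\cite{RS} proved the same for the EQ and AL variants of altruistic \emph{hedonic} games~\cite{AHG}. Such reductions have to control one given coalition structure, whereas a proof of nonexistence has to control all of them. We are not aware of earlier results on the existence problems considered here.

Bullinger and Kober~\cite{BK} studied a min-based notion of loyalty in hedonic games and showed that iterating it leads to a limit game with a nonempty core. Our positive result uses a lexicographic potential. This is a standard tool for egalitarian objectives, developed systematically for strategic games by Harks \emph{et al.}~\cite{HKM}.

Core existence is \sig-complete in additive hedonic games~\cite{Woe,Pet}, in enemy-oriented games with neutral players~\cite{Ohta}, and in fractional hedonic games~\cite{FHG}. From this line of work we borrow the plan of attaching a subgame with an empty core to an encoding of the quantifiers. Cliques and regular subgraphs also serve as building blocks in~\cite{KCR,RS}.

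\subsection{Our Contribution}

We determine the complexity of core existence and strict core existence for min-based EQ and AL ACFGs. Together with the known result for SF, this completes the picture for the min-based models (Table~\ref{tab:results}).

\begin{table}[ht]
\centering
\caption{Existence problems in min-based ACFGs}\label{tab:results}
\smallskip
\begin{tabular}{lll}
\toprule
 & Core & Strict core\\
\midrule
SF & always nonempty~\cite{KCR} & always nonempty~\cite{KCR}\\
EQ & always nonempty (Theorem~\ref{thm:eq}) & \sig-complete (Theorem~\ref{thm:main})\\
AL & \sig-complete (Theorem~\ref{thm:main}) & \sig-complete (Theorem~\ref{thm:main})\\
\bottomrule
\end{tabular}
\end{table}

The existence proof for EQ is short, and most of the work concerns AL. There are no large negative weights with which to forbid unwanted coalitions. Moreover, as Example~\ref{ex:intro} shows, a badly placed player may refuse help. We therefore build our networks so that whenever some player has very few friends in her coalition, there is a deviation to which even she agrees.

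\section{The Model}

We recall the definitions of~\cite{KCR} that we need.

\subsection{Friends, Enemies, and Values}

A \emph{network of friends} is a simple undirected graph on a set $N$ of $n$ players. The neighbors of $i$ form her set $F_i$ of \emph{friends}, and all other players are her \emph{enemies}. A \emph{coalition structure} $\Gamma$ is a partition of $N$, and $\Gamma(i)$ is the coalition containing $i$. The \emph{degree of $i$ in $\Gamma$} is $|F_i\cap\Gamma(i)|$. If $i$ has degree $d$ and $|\Gamma(i)|=s$, her friend-oriented \emph{value} is
\[
v_i(\Gamma)=\val{d}{s}:=nd-(s-1-d).
\]
Thus $\val{d}{s}>\val{d'}{s'}$ if and only if $d>d'$, or $d=d'$ and $s<s'$.

\subsection{Min-Based Altruism and the Core}

Let $m_i(\Gamma)=\min_{j\in F_i}v_j(\Gamma)$, with $m_i(\Gamma)=0$ if $F_i=\emptyset$. For a constant $M\geq n^3$, the min-based utilities are
\[
u_i^{\mathit{EQ}}(\Gamma)=\min_{j\in F_i\cup\{i\}}v_j(\Gamma)
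\qquad\text{and}\qquad
u_i^{\mathit{AL}}(\Gamma)=v_i(\Gamma)+M\cdot m_i(\Gamma).
\]
Values are integers that differ by less than $n^2$, so an AL player compares the pairs $(m_i,v_i)$ lexicographically. From now on, EQ and AL always refer to these min-based models.

For $C\subseteq N$, let $\dev{C}$ result from $\Gamma$ when the members of $C$ leave their coalitions and form the coalition $C$. A nonempty set $C$ \emph{blocks} $\Gamma$ if all its members prefer $\dev{C}$ to $\Gamma$, where ``prefer'' always means strictly. It \emph{weakly blocks} $\Gamma$ if all its members weakly prefer $\dev{C}$ and at least one prefers it. In particular, no coalition of $\Gamma$ weakly blocks $\Gamma$. The structure $\Gamma$ is \emph{core stable} if no set blocks it, and \emph{strictly core stable} if no set weakly blocks it. The \emph{existence problems} ask whether a given network admits such a structure.

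Whenever a deviating set $C$ is under discussion, $\Delta$ denotes $\dev{C}$. We use the following facts without further mention.

\begin{observation}
\begin{enumerate}
\item If $i\notin C$ and $C\cap\Gamma(i)$ contains no friend of $i$, then $v_i(\Delta)\geq v_i(\Gamma)$.
\item If $i$ has a friend of degree less than $d$ in $\Gamma$, while $i$ and all her friends have degree at least $d$ in $\Delta$, then $i$ prefers $\Delta$ under both EQ and AL.
\end{enumerate}
\end{observation}

\section{Core Stability under Equal Treatment}

In this section only, the values may be arbitrary real numbers $v_i(\Gamma)=v_i(\Gamma(i))$, subject to
\begin{equation}\label{eq:enemies}
v_i(S\setminus E)\geq v_i(S)\quad\text{whenever $i\in S$ and $E$ is a set of enemies of $i$.}
\end{equation}
Friend-oriented values satisfy~\eqref{eq:enemies}. So do all additive values that assign positive weight only to friends.

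\begin{theorem}\label{thm:eq}
Under min-based EQ preferences with values satisfying~\eqref{eq:enemies}, every sequence of deviations by blocking coalitions is finite. Every coalition structure that lexicographically maximizes the nondecreasingly sorted vector of values is core stable. In particular, every min-based EQ ACFG has a nonempty core.
\end{theorem}

\begin{proof}
Let $C$ block $\Gamma$. Put $R=\bigcup_{i\in C}(F_i\cup\{i\})$ and $\mu=\min_{j\in R}v_j(\Gamma)$. Each $j\in R$ lies in $F_i\cup\{i\}$ for some $i\in C$, so
\[
v_j(\Delta)\geq u_i^{\mathit{EQ}}(\Delta)>u_i^{\mathit{EQ}}(\Gamma)\geq\mu .
\]
Since friendship is mutual, a player $j\notin R$ loses only enemies, and $v_j(\Delta)\geq v_j(\Gamma)$ by~\eqref{eq:enemies}. Hence
$\{j\mid v_j(\Delta)\leq\theta\}\subseteq\{j\mid v_j(\Gamma)\leq\theta\}$
for all $\theta\leq\mu$, and the inclusion is strict for $\theta=\mu$. The sorted vector of values therefore increases lexicographically, which proves all claims.
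\end{proof}

\section{Core Stability under Altruistic Treatment}\label{sec:al}

The preceding argument fails under AL for two reasons. A player may give up her own value to help a friend who is better off. Also, a player whose worst-off friend is unaffected by a deviation judges that deviation selfishly. We now combine these two effects to empty the core.

\subsection{Crowds}

Fix an integer $L\geq5$. A player is \emph{poor} in $\Gamma$ if her degree is less than $17L$. A set of players is \emph{divided} if it is not contained in a single coalition. A player is \emph{with} a set if her coalition contains the whole set.

\begin{definition}
A \emph{$(d,s)$-crowd} is a set $K$ of $s$ players that induces a $d$-regular graph and whose members all have the same set $I(K)$ of friends outside $K$. We call $f(K)=d+|I(K)|$ its \emph{full degree}, put $K^+=K\cup I(K)$, and require
\[
d\geq17L,\qquad |I(K)|\leq L,\qquad f(K)\leq s\leq32L .
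\]
For $i\in I(K)$, we call $K$ a \emph{crowd of $i$}.
\end{definition}

All our crowds have even size, so they can be realized by circulant graphs. Since $d>s/2$, any two members of a crowd have a common friend in it. The members of an undivided crowd share their degree and value, which we call the degree and value of the crowd.

\begin{lemma}\label{lem:crowd}
The following statements hold for every crowd $K$, under both EQ and AL.
\begin{enumerate}
\item[(a)] If $K$ is divided, it contains a poor player.
\item[(b)] If $K^+$ is divided, every member of $K$ has a friend in $K$ of degree less than $f(K)$. If $K^+$ is undivided, all players in $K^+$ have degree at least $f(K)$. So the members of $K$ prefer the latter situation to the former.
\item[(c)] If $K^+$ is not a coalition, every member of $K$ has a friend in $K$ of value less than $\val{f(K)}{|K^+|}$. The members of $K$ prefer the structures in which $K^+$ is a coalition to all others.
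\item[(d)] Let $K$ be undivided in $\Gamma$, and let all players in $I(K)$ have a higher degree than $K$. If $C$ weakly blocks $\Gamma$ and meets $K$, then $K\subseteq C$ and the value of $K$ does not drop.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Some coalition contains between $1$ and $16L$ members of $K$. These have degree less than $16L+|I(K)|\leq17L$.

(b) Let $K^+$ be divided. If $K$ is undivided, all its members miss a player of $I(K)$. Otherwise, let $K_0$ be the set of members who are with all their friends in $K$. Any two of them have a common friend, so $K_0$ is contained in one coalition. A member of $K$ outside this coalition has no friend in $K_0$. Thus $|K_0|\leq s-d<d$, and every member has a friend in $K\setminus K_0$. The second statement follows from $s\geq f(K)$.

(c) If $K^+$ is divided, use (b). If it is properly contained in a coalition, then $K$ has degree $f(K)$ in a coalition of more than $|K^+|$ players. If it is a coalition, all its players have value at least $\val{f(K)}{|K^+|}$.

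(d) For $z\in K$, both $m_z(\Gamma)$ and $u^{\mathit{EQ}}_z(\Gamma)$ equal the value of $K$. If $K\not\subseteq C$, then some $z\in K\cap C$ has a friend in $K\setminus C$, as $K$ is connected. That friend's degree drops, so $z$ is worse off. Hence $K\subseteq C$, and the new value of $K$ is at least $m_z(\Delta)\geq m_z(\Gamma)$.
\end{proof}

\subsection{A Game with an Empty Core}

We analyze our counterexample in a form that can be reused in Section~\ref{sec:complexity}. A \emph{gadget} is a subnetwork on a set $A$ of players, two of whom are named $b_1$ and $b_2$. At most one player outside $A$ has friends in $A$. This player is the \emph{trigger} $g$, and her friends in $A$ are exactly $b_1$ and $b_2$.

The next definition asks for three things: that bad partitions of the gadget can be repaired, that the gadget prevents stability if its trigger is well off, and that it can come to rest otherwise.

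\begin{definition}\label{def:guard}
Fix a preference model, and let ``stable'' stand for either core stable or strictly core stable. A gadget $A$ is a \emph{guard} if the following holds in every game that contains it.
\begin{enumerate}
\item[(G1)] For every stable $\Gamma$, there is a \emph{repair set} $D\subseteq A$ such that, for every $C\subseteq N$ with $C\cap A=D$,
\begin{itemize}
\item $b_1$ and $b_2$ have degree at least $27L$ in $\Delta$, and
\item all members of $D$ prefer $\Delta$, provided that the trigger (if any) is \emph{safe}.
\end{itemize}
Here $g$ is safe if she is not poor in $\Delta$ and, in case $b_1$ or $b_2$ is poor in $\Gamma$, has degree at least $32L$ in $\Delta$.
\item[(G2)] If $\Gamma$ is stable, then $A$ has a trigger $g$, and $g$ has fewer than $32L$ friends in $\Gamma(g)\setminus A$.
\item[(G3)] There is a partition $\Pi$ of $A$ that gives $b_1$ and $b_2$ degree at least $27L$ and has the following property. Suppose that $\Pi\subseteq\Gamma$, that $g$ has degree less than $27L$ in $\Gamma$, and that $C$ weakly blocks $\Gamma$ and is disjoint from $\Gamma(g)$. Then no member of $C\cap A$ prefers $\Delta$.
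\end{enumerate}
\end{definition}

The \emph{AL gadget} is shown in Figure~\ref{fig:gadget}. It consists of the following players.
\begin{itemize}
\item There are five \emph{individuals} $p,b_1,b_2,w_1,w_2$. Each $b_j$ is a friend of each $w_i$, and there are no other friendships among them.
\item Each individual $x$ has a \emph{home}, which is a crowd $K$ with $I(K)=\{x\}$, and we write $x^+$ for $K^+$. The home $T$ of $p$ is a $(17L,18L)$-crowd, the home $B_j$ of $b_j$ is a $(28L,32L)$-crowd, and the home $H_i$ of $w_i$ is a $(30L+1,32L)$-crowd.
\item A set $J$ induces a complete $4$-partite graph with parts of size $10L$. Two parts form $J_1$ and the other two form $J_2$. The players $p,b_1,b_2$ are friends with all of $J$, and $w_i$ is friends with all of $J_i$.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[box/.style={draw,rounded corners=3pt,minimum width=9mm,minimum height=6mm}]
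\draw[rounded corners=3pt] (-0.75,-1.35) rectangle (0.75,1.35);
\node at (0,0) {$J$};
\node[box] (J1) at (0,0.85) {$J_1$}; \node[box] (J2) at (0,-0.85) {$J_2$};
\node (p) at (-1.8,0) {$p$}; \node[box] (T) at (-3.1,0) {$T$};
\node (w1) at (2,1.6) {$w_1$}; \node (w2) at (2,-1.6) {$w_2$};
\node (b1) at (3.4,0.5) {$b_1$}; \node (b2) at (3.4,-0.5) {$b_2$};
\node[box] (H1) at (3.6,1.7) {$H_1$}; \node[box] (H2) at (3.6,-1.7) {$H_2$};
\node[box] (B1) at (5,1) {$B_1$}; \node[box] (B2) at (5,-1) {$B_2$};
\node (g) at (5.6,0) {$g$};
\draw (T)--(p) (p)--(-0.75,0) (J1)--(w1) (J2)--(w2) (w1)--(H1) (w2)--(H2)
(b1)--(B1) (b2)--(B2) (b1)--(0.75,0.1) (b2)--(0.75,-0.1)
(w1)--(b1) (w1)--(b2) (w2)--(b1) (w2)--(b2);
\draw[dashed] (g)--(b1) (g)--(b2);
\end{tikzpicture}
\caption{The AL gadget and its optional trigger $g$. A line from a player to a box stands for friendship with all players in that box.}\label{fig:gadget}
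\end{figure}

The gadget creates a chase. Player $p$ stays at home with a low value, which makes the members of $J$ selfish. If everybody is at home, $w_1$ and $w_2$ move out to help $J$ and end up with only $20L$ friends each. Then $b_1$ and $b_2$ come to help them. Now $J$ is well off, so $w_1$ and $w_2$ go home, and then so do $b_1$ and $b_2$.

\begin{proposition}\label{prop:al}
The AL gadget is a guard for core stability under AL.
\end{proposition}

\begin{proof}
We first note that, in any coalition structure,
\begin{equation}\label{eq:J}
\text{the union of those parts of $J$ that contain no poor player is undivided.}
\end{equation}
Indeed, a member of $J$ has only four friends outside $J$. If she is not poor, she is therefore with more than $16L$ of her $30L$ friends in $J$. Two such members of the same part must then be in the same coalition. Two parts without poor players cannot lie in different coalitions, since each would need more than $16L$ of the remaining $20L$ members of $J$.

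\step{Proof of (G1).} Let $\Gamma$ be core stable.

\step{Case 1: $J$ is undivided.} Call an individual \emph{stray} if she is neither with $J$ nor with her home. Let $D$ be the union of the sets $x^+$ over all stray $x$, and let $C\cap A=D$. In $\Delta$, every individual is with $J$ or with her home. So no individual is poor in $\Delta$, and $b_1,b_2$ have degree at least $32L$.

Assume that the trigger is safe. The home members in $D$ prefer $\Delta$ by Lemma~\ref{lem:crowd}(b). A stray individual $x$ has no poor friend in $\Delta$, so she prefers $\Delta$ if she has one in $\Gamma$.

Suppose that she has none. Then her home is undivided and lies in another coalition. So $x$ herself is poor in $\Gamma$, and her value rises. It remains to show that $m_x(\Delta)\geq m_x(\Gamma)$. Her home has degree at most $30L+1$ in $\Gamma$, and this degree rises. Each of her other friends has degree at least $32L$ in $\Delta$ or loses no friend. The former applies to the $b_j$, to a $w_i$ who is with her home in $\Delta$, and to the trigger, who is a friend of $x$ only if $x$ is a poor $b_j$. The latter applies to the members of $J$ and to a $w_i$ who is with $J$. Hence $x$ prefers $\Delta$.

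\step{Case 2: $J$ is divided.} Let $D$ consist of $J\cup\{p,b_1,b_2\}$ and all divided sets $x^+$, and let $C\cap A=D$. In $\Delta$, all homes are undivided and each $w_i$ is with her home. The players $p,b_1,b_2$ have degree at least $40L$, and the members of $J$ have degree at least $30L+3$.

Assume that the trigger is safe. The home members in $D$ prefer $\Delta$ as before. By~\eqref{eq:J}, the players $p,b_1,b_2$ have a poor friend in $\Gamma$, and they have none in $\Delta$. If $w_i\in D$, she has a friend of degree at most $30L+1$ in $\Gamma$ and none in $\Delta$.

Finally, let $z\in J$. All her friends have degree at least $30L+3$ in $\Delta$, so it suffices to find a friend of degree at most $30L+2$ in $\Gamma$. We may assume that $z$ has no poor friend. By~\eqref{eq:J}, the three parts not containing $z$ lie in one coalition $S$, and some member of $z$'s part lies outside $S$. Choose $i$ with $z\notin J_i$. The members of $J_i$ are friends of $z$. They have degree at most $30L+2$, unless $|J\setminus S|=1$ and $p,b_1,b_2,w_i\in S$.

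In this exceptional situation, $w_i^+$ would block $\Gamma$. Before that deviation, the members of $H_i$ have value at most $\val{30L+2}{|S|}$, where $|S|>40L$. After it, the members of $H_i$ and $J_i$ have degree $30L+2$ in coalitions smaller than $S$, and $b_1,b_2$ have degree at least $40L-1$. So $w_i$ gains, and her home gains by Lemma~\ref{lem:crowd}(c). As $\Gamma$ is core stable, the exception does not occur.

\step{Proof of (G2).} Let $\Gamma$ be core stable. Suppose that there is no trigger, or that $g$ has at least $32L$ friends in $\Gamma(g)\setminus A$. In the latter case, $g$ keeps degree at least $32L$ under every deviation of a subset of $A$.

The repair set would block $\Gamma$ if it were nonempty. Hence $J$ lies in one coalition $S$, and every individual is with $J$ or with her home. If the home of some $x$ were divided, then $x^+$ would block, because $x$ would have a poor friend before this deviation and none after it. So all homes are undivided.

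The set $p^+$ is a coalition. Otherwise it would block by Lemma~\ref{lem:crowd}(c), as the members of $J$ keep degree at least $30L$. Thus $p$ has degree $18L$, while all other friends of the members of $J$ have degree at least $20L$. This remains true after each deviation below, and $p^+$ remains a coalition. A member of $J$ therefore prefers such a deviation whenever her own value rises.

Call $w_i$ \emph{exposed} if she is not with her home. An exposed $w_i$ lies in $S$. We find a blocking coalition in each of three cases.

\step{Case 1: Neither $w_1$ nor $w_2$ is exposed.} Each $b_j^+$ is a coalition. Otherwise it would block by Lemma~\ref{lem:crowd}(c), since all friends of $b_j$ outside $B_j$ keep degree at least $30L>f(B_j)$. So the members of $J_i$ have degree $30L$ if $w_i\notin S$. If $w_i\in S$, they have value $\val{30L+1}{|S|}$ with $|S|>72L$.

Let $C=J\cup\{w_1,w_2\}$. The value of every member of $J$ rises to $\val{30L+1}{40L+2}$. The home $H_i$ has degree $30L+1$ in $\Delta$, and if $w_i\in S$, its coalition is now smaller than $S$. The $b_j$ have degree $32L$. Hence all friends of $w_i$ end up above the old value of the members of $J_i$, and $C$ blocks.

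\step{Case 2: Some $w_i$ is exposed, and $b_j\notin S$ for some $j$.} Let $C$ consist of $J$, $b_1$, $b_2$, and the exposed players. Every member of $J$ gains the friend $b_j$. She loses at most one friend, namely a player $w_{i'}\in S$ who is not exposed, and in that case $|S|>72L>|C|$. So her value rises.

The degree of each exposed player rises from at most $20L+1$ to $20L+2$. All other friends of $b_1$ and $b_2$ have degree at least $28L$ in $\Delta$, so both prefer $\Delta$. For an exposed $w_i$, the minimum $m_{w_i}(\Delta)$ is attained in $H_i$, whose members lose no friend. Thus $m_{w_i}$ does not drop, while $v_{w_i}$ rises. Hence $C$ blocks.

\step{Case 3: Some $w_i$ is exposed, and $b_1,b_2\in S$.} The home $H_i$ has degree $30L+1$ in $\Gamma$. After $w_i^+$ deviates, all friends of $w_i$ have degree at least $30L+2$. So $w_i^+$ blocks.

\step{Proof of (G3).} Let $\Pi=\{p^+,w_1^+,w_2^+,B_1,B_2,J\cup\{b_1,b_2\}\}$, and let $\Gamma$ and $C$ be as in (G3). We show that $C\cap A=\emptyset$.

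Since $C\notin\Gamma$, Lemma~\ref{lem:crowd}(c) shows that $C$ meets none of $T,H_1,H_2$. If $p$ or $w_i$ were in $C$, the degree of her home would fall below the least degree that any of her friends has in $\Gamma$. So $p,w_1,w_2\notin C$.

The worst-off friend of a player in $J\cup\{b_1,b_2\}$ is $p$ or $g$, and their values do not change. Such a player can thus be in $C$ only if her own value does not drop. A member of $J$ in $C$ then needs $b_1$, $b_2$, and all her friends in $J$ to be in $C$, and she needs $|C|\leq40L+2$. As $J$ is connected, this would give $C=J\cup\{b_1,b_2\}\in\Gamma$. So $C\cap J=\emptyset$. Now $b_j\notin C$, since her degree would fall from $40L$ to at most $32L$. Finally, if $C$ met $B_j$, Lemma~\ref{lem:crowd}(d) would give $C=B_j\in\Gamma$.
\end{proof}

The AL gadget has $186L+5$ players. Taking $L=5$ and no trigger, we obtain the following from (G2).

\begin{theorem}\label{thm:empty}
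There is a min-based AL ACFG with $935$ players whose core is empty.
\end{theorem}

\section{The Complexity of the Existence Problems}\label{sec:complexity}

\begin{theorem}\label{thm:main}
Core existence and strict core existence are \sig-complete for min-based AL ACFGs. Strict core existence is \sig-complete for min-based EQ ACFGs.
\end{theorem}

All three problems are in \sig, because utilities can be computed in polynomial time. We prove their hardness by a single reduction, in which only the guard depends on the model. We first supply the guard for EQ.

\subsection{A Guard for Equal Treatment}

The \emph{EQ gadget} consists of two cliques $Q_1,Q_2$ of size $28L$ that share exactly one player $c$, and of a disjoint clique $T$ of size $18L$. We fix $b_i\in Q_i\setminus\{c\}$ and $p\in T$, and we make $p$ a friend of all players in $(Q_1\cup Q_2)\setminus\{b_1,b_2\}$.

\begin{proposition}\label{prop:eq}
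The EQ gadget is a guard for strict core stability under EQ.
\end{proposition}

\begin{proof}
(G1) Let $D$ contain $T$ if $T$ is divided, and $Q_i$ if $Q_i$ contains a poor player. If $Q_i$ contains no poor player, then $Q_i\setminus\{c\}$ is undivided, since each of its members is with more than half of it. If neither clique contains a poor player, then $c$ is with one of the sets $Q_i\setminus\{c\}$. So in $\Delta$, each player of $Q_1\cup Q_2$ is with at least $28L-2$ friends from this set, and the players of $T$ have degree at least $18L-1$.

Let the trigger be safe. The members of a clique $Q_i\subseteq D$ prefer $\Delta$, because neither they nor their friends are poor any longer. If $T$ is divided, the players of $T\setminus\{p\}$ have degree less than $18L-1$ in $\Gamma$, so all members of $T$ prefer $\Delta$.

(G2) Let $\Gamma$ be strictly core stable. Suppose that there is no trigger, or that $g$ has at least $32L$ friends in $\Gamma(g)\setminus A$. Then $D=\emptyset$, as $D$ would block otherwise. The undivided set $T$ must be a coalition, since otherwise it would block by reducing its coalition's size.

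Choose $i$ with $Q_i\notin\Gamma$, and let $Q_i$ deviate. Every member other than $b_i$ has utility $v_p(\Gamma)$ both before and after the deviation. The players in $Q_i\setminus\{b_i,c\}$ have value less than $\val{28L-1}{28L}$ in $\Gamma$, and the utility of $b_i$ rises to this number. So $Q_i$ weakly blocks $\Gamma$, a contradiction.

(G3) Let $\Pi=\{T,Q_1\cup Q_2\}$. A member of $T$ weakly prefers $\Delta$ only if $T\in\Delta$. Since $C\neq T$, it follows that $C\cap T=\emptyset$. The utility of each player of $Q_1\cup Q_2$ in $\Gamma$ is the value of her friend $p$ or $g$. These values do not change, so her utility cannot rise.
\end{proof}

\subsection{The Construction}

Let $\varphi$ be a formula in conjunctive normal form with three literals per clause, over disjoint nonempty sets $X$ and $Y$ of variables, with at least one clause. It is \sig-complete to decide whether there is an assignment to $X$ under which $\varphi$ is unsatisfiable~\cite{Sto,Wra}. We call such a $\varphi$ a \emph{yes-instance}.

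We start from the usual translation to independent sets. Take one vertex for each literal, and join complementary literals. For each clause, take a triangle whose vertices stand for its literals, and join each of them to the vertex of the complementary literal. All these edges are \emph{fixed}. Add a \emph{root} $r$ and, for each literal $\ell$ over $X$, an \emph{optional} edge with label $\ell$ between $r$ and the vertex of $\ell$.

Let $G_\varphi$ consist of two disjoint copies of this graph. For a set $Z$ of literals over $X$, let $G_\varphi[Z]$ retain the fixed edges and those optional edges whose label is in $Z$. Let $k=2(1+|X|+|Y|+\gamma)$, where $\gamma$ is the number of clauses. In each copy, an independent set contains at most the root, one vertex per variable, and one vertex per clause. This gives the following.

\begin{observation}\label{obs:is}
If some satisfying assignment of $\varphi$ makes all literals in $Z$ false, then $G_\varphi[Z]$ has an independent set of size $k$. Otherwise, all its independent sets have size at most $k-2$.
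\end{observation}

The \emph{main part} of our network consists of individuals and crowds. Its individuals, who are all friends of each other, are
\begin{itemize}
\item the vertices of $G_\varphi$,
\item a \emph{switch} $z_\ell$ for each literal $\ell$ over $X$,
\item five \emph{anchors}, $k-1$ \emph{dummies}, and two players $g$ and $h$.
\end{itemize}
Let $q$ be their number, and put $L=q+10$ and $t=25L$.

A \emph{test} with a set $P$ of \emph{subjects} and a \emph{quota} $\rho$ is a $(t-3-\rho,\,32L)$-crowd $K$ for which $I(K)$ consists of $P$, the anchors, and $g$. It has degree $t+2$ if it is undivided and is joined by exactly the five anchors and $\rho$ subjects. Table~\ref{tab:crowds} lists the tests and the six other crowds. Every test has at most $\rho+1$ subjects, every individual has a crowd, and all full degrees are less than $26L$.

\begin{table}[ht]
\centering
\caption{The tests (left) and the other crowds (right) of the main part}\label{tab:crowds}
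\smallskip
\small
\begin{tabular}[t]{llc}
\toprule
One test for each & $P$ & $\rho$\\
\midrule
fixed edge $\{y,y'\}$ & $y,y'$ & $2$\\
optional edge $\{r,y\}$ with label $\ell$ & $r,y,z_\ell$ & $2$\\
variable $x\in X$ & $z_x,z_{\neg x}$ & $1$\\
root $r$ & $r,h$ & $1$\\
\bottomrule
\end{tabular}\quad
\begin{tabular}[t]{llll}
\toprule
$K$ & $I(K)$ & $d$ & $s$\\
\midrule
$U$ & vertices, dummies, $h$ & $t-k$ & $26L$\\
$U'$ & dummies & $t-k+1$ & $32L$\\
$W$ & $g$ & $t+1$ & $26L$\\
$R_g$ & $g$ & $t+3$ & $32L$\\
$R_h$ & $h$ & $t+3$ & $32L$\\
$O$ & switches & $t+3$ & $32L$\\
\bottomrule
\end{tabular}
\end{table}

Finally, we attach two guards, one with trigger $g$ and one with trigger $h$. Under AL, these are AL gadgets, and \emph{stable} means core stable. Under EQ, they are EQ gadgets, and \emph{stable} means strictly core stable. The network can be built in polynomial time. There are at least $23$ tests and at most $553L$ players outside the tests, so
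\begin{equation}\label{eq:half}
\text{the tests contain more than half of all players.}
\end{equation}

The idea is as follows. The guard of $g$ will force all tests and vertices into one coalition, and the guard of $h$ will keep $U$ out of it. The switches in this coalition encode an assignment to $X$. The vertices want to leave in order to help $U$, but only an independent set can leave without hurting a test too much.

\subsection{The Shape of Stable Coalition Structures}

\begin{lemma}\label{lem:shape}
Let $\Gamma$ be stable. In the main part, every crowd is undivided and every individual is with one of her crowds. Player $g$ is with $W$, player $h$ is with $U$, and neither is with any other of her crowds. The friends of $g$ and $h$ in the guards have degree at least $27L$ after any deviation of players from the main part.
\end{lemma}

\begin{proof}
Let $\mathcal K$ contain every crowd $K$ of the main part for which $K^+$ contains a poor player. Add $R_g$ if $g$ has a poor friend, and $R_h$ if $h$ has one. For each $K\in\mathcal K$, the set $K^+$ is divided, by Lemma~\ref{lem:crowd}(b) or by (G2). Let $C$ be the union of these sets $K^+$ and of the two repair sets. We show that all members of $C$ prefer $\Delta$.

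By Lemma~\ref{lem:crowd}(a), every crowd of the main part is undivided in $\Delta$. Every individual of the main part is with one of her crowds in $\Delta$. This is clear if she is in $C$. Otherwise, none of her crowds is in $\mathcal K$, so she is not poor in $\Gamma$. As she has fewer than $L$ friends outside her crowds, she is with one of them in $\Gamma$ and stays with it. Thus all these individuals have degree at least $26L$ in $\Delta$.

Both triggers are safe by the choice of $\mathcal K$, so the members of the repair sets prefer $\Delta$ by (G1). The members of the crowds in $\mathcal K$ prefer $\Delta$ by Lemma~\ref{lem:crowd}(b).

Let $i\in C$ be an individual of the main part. Neither she nor any of her friends is poor in $\Delta$, so she prefers $\Delta$ if she has a poor friend in $\Gamma$. Suppose that she has none. Since she is friends with all other players of $K^+$ for each of her crowds $K$, she must be poor herself. Then all her crowds are in $\mathcal K$. Let $f$ be the least of their full degrees. In $\Gamma$, she has a friend of degree less than $f$. In $\Delta$, she and all her friends have degree at least $f$, because $f<26L$. So she prefers $\Delta$.

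Stability now implies $C=\emptyset$ and $\Delta=\Gamma$, which gives the first claim. The second follows from (G2), since all other crowds of $g$ and $h$ have size $32L$. The third follows from (G1), since the repair sets are empty.
\end{proof}

\subsection{Correctness of the Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that a stable structure exists only if $\varphi$ is a yes-instance, and that a strictly core stable structure exists if $\varphi$ is a yes-instance. This proves all three hardness claims.

\medskip\noindent\textit{Only if:}\quad
Let $\Gamma$ be stable, so that Lemma~\ref{lem:shape} applies.

First, consider the deviation of $R_g^+$. The members of $R_g$ prefer it, and the degree of $g$ rises from less than $27L$ to $32L$. The crowd $W$ is left with a value $\val{t+1}{s}$, where $s<|\Gamma(g)|$. The tests lose no friend, and all remaining friends of $g$ have degree at least $t+4$ afterwards. If some test had value at most $\val{t+1}{s}$ in $\Gamma$, then $m_g$ would not drop. In that case, $R_g^+$ would block under AL and weakly block under EQ. Hence
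\begin{equation}\label{eq:monitor}
\text{every test has value greater than $\val{t+1}{s}$ in $\Gamma$.}
\end{equation}

In particular, every test has degree at least $t+1$. Its coalition does not contain $g$ and contains at most $\rho+1$ of its subjects, so it contains at least three of the five anchors. Therefore all tests lie in one coalition $S$. By~\eqref{eq:half}, we have $|S|>|\Gamma(g)|>s$. So~\eqref{eq:monitor} shows that all tests have degree at least $t+2$.

By Lemma~\ref{lem:shape}, $h$ is not with the root tests, so $S$ contains neither $h$ nor $U$. The tests of the fixed edges and the roots now force all anchors and all vertices into $S$. By the tests of the variables, the set $Z=\{\ell\mid z_\ell\notin S\}$ contains no complementary pair. Choose an assignment to $X$ that makes all literals in $Z$ false.

Suppose that $\varphi$ is satisfiable under this assignment. By Observation~\ref{obs:is}, $G_\varphi[Z]$ has an independent set $V$ of size $k$. Let $C$ consist of $U\cup V\cup\{h\}$ and, if $(U')^+$ is divided, also of $(U')^+$. The degrees in $\Delta$ are as follows.
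\begin{itemize}
\item Every individual of the main part is with one of her crowds and so has degree at least $26L$.
\item The crowd $U$ has degree at least $t+1$, and $U'$ has degree $t$.
\item Every test has degree at least $t+1$. Indeed, a test loses two friends only if it belongs to an optional edge whose switch is in $S$, and such a test has degree $t+3$ in $\Gamma$.
\end{itemize}
In $\Gamma$, the crowd $U$ has degree at most $t$, as its coalition contains no vertex. Every player in $U\cup V\cup\{h\}$ has a friend in $U$, and in $\Delta$ she and all her friends have degree at least $t+1$. So she prefers $\Delta$.

If $(U')^+$ is divided in $\Gamma$, then $U'$ has degree less than $t$ there. In $\Delta$, the players in $(U')^+$ and all their friends have degree at least $t$, so these players prefer $\Delta$ as well. Thus $C$ blocks $\Gamma$, a contradiction. Hence $\varphi$ is a yes-instance.

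\medskip\noindent\textit{If:}\quad
Fix an assignment to $X$ under which $\varphi$ is unsatisfiable, and let $Z$ be its set of false literals. Call a switch true or false according to its literal. Let $\Gamma$ consist of the partitions $\Pi$ of the two guards and of
\begin{itemize}
\item the coalition $S$ of all tests, anchors, vertices, and true switches,
\item the coalition $S^*$ of $U$, $U'$, the dummies, and $h$,
\item the coalition of $O$ and the false switches, and
\item the coalitions $W^+$, $R_g$, and $R_h$.
\end{itemize}
The crowds $U$ and $U'$ have degree $t$. The tests of optional edges with a true label have degree $t+3$. All other tests and $W$ have degree $t+2$, and $O,R_g,R_h$ have degree at least $t+3$. All individuals of the main part, and their friends in the guards, have degree at least $26L$.

Suppose that $C$ weakly blocks $\Gamma$, and recall that $C\notin\Gamma$. Lemma~\ref{lem:crowd}(d) applies to every crowd of the main part, so each of them is contained in $C$ or disjoint from it. Every player $i$ of the main part has $m_i(\Gamma)\leq v_i(\Gamma)$. In both models, $i\in C$ therefore implies $m_i(\Delta)\geq m_i(\Gamma)$. We show in five steps that $C$ avoids the main part.

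\step{Step 1: $W$ and $g$.} By Lemma~\ref{lem:crowd}(c), $C$ does not meet $W$. Then $g\notin C$, since all her friends have degree at least $t+2$ in $\Gamma$, and $W$ would fall to $t+1$. In particular, $g$ is with no test in $\Delta$.

\step{Step 2: Anchors, tests, and true switches.} Suppose that $C$ contains an anchor. Then all tests have degree at least $t+2$ in $\Delta$. So the test of each fixed edge lies in $C$, together with all anchors and both its subjects. Its degree is unchanged, whence $|C|\leq|S|$. A test without anchors has degree at most $t-2$, so all tests lie in $C$.

If $h\in C$, then $U\subseteq C$, as $U$ would otherwise fall below degree $t$. Since $|U|>q$, this contradicts $|C|\leq|S|$. So $h\notin C$. By Lemma~\ref{lem:crowd}(d), no test loses degree, which forces the roots and the true switches into $C$. Thus $C=S$, a contradiction.

Hence $C$ contains no anchor and, by Lemma~\ref{lem:crowd}(d), no test. It contains no true switch either, since the test of her variable would fall to degree $t+1$.

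\step{Step 3: Dummies and $U'$.} Suppose that $C$ contains a dummy. Then $U$ and $U'$ keep degree at least $t$, so both lie in $C$. Lemma~\ref{lem:crowd}(d) for $U'$ shows that all dummies lie in $C$ and that $|C|\leq|S^*|$. Also $h\in C$, since otherwise she would be left alone and the members of $U$ would be worse off. Thus $C=S^*$, a contradiction. Hence $C$ contains no dummy and, by Lemma~\ref{lem:crowd}(d), does not meet $U'$.

\step{Step 4: $U$ and $h$.} Suppose that $U\subseteq C$. To keep degree $t$, the crowd $U$ needs $k$ players of $I(U)$, so $C$ contains at least $k-1$ vertices. By Observation~\ref{obs:is}, two of them form an edge of $G_\varphi[Z]$. The test of this edge falls to degree $t$. Its coalition still contains all tests and is thus larger than $S^*$. So its value is less than $\val{t}{|S^*|}$, which equals $m_y(\Gamma)$ for both endpoints $y$. This is a contradiction. Hence $C$ does not meet $U$. Then $h\notin C$, since $U$ would fall to degree $t-1$. We conclude that $S^*\in\Delta$.

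\step{Step 5: The remaining players.} A vertex $y\in C$ would be with none of her crowds and hence be poor in $\Delta$. As $U$ is unaffected, $m_y$ would not rise, so $y$ would be worse off in both models. Thus $C$ contains no vertex, and $S\in\Delta$.

If $C$ met $O$, $R_g$, or $R_h$, then Lemma~\ref{lem:crowd}(d) and the previous steps would force $C$ to equal the coalition of $\Gamma$ that contains this crowd. Finally, a false switch in $C$ would be poor in $\Delta$, while her worst-off friends in $\Gamma$ lie in $S$ and are unaffected. So she would be worse off too.

\smallskip
Thus $C$ lies within the two guards and is disjoint from $\Gamma(g)$ and $\Gamma(h)$. The triggers have degrees $26L$ and $26L+k-1$, both less than $27L$. By (G3), no member of $C$ prefers $\Delta$. This contradiction shows that $\Gamma$ is strictly core stable.
\end{proof}

\section{Conclusions and Open Problems}

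We have settled the existence problems for the core and the strict core of min-based ACFGs. If the players treat themselves like their friends, core stability is guaranteed and is reached by any maximal sequence of blocking deviations. If they put their friends first, the core can be empty, and recognizing the games with a nonempty core is \sig-complete. The same complexity arises for the strict core in both models. Unless the polynomial hierarchy collapses, none of these three existence problems has a characterization in terms of the network that can be checked in NP or in coNP.

Theorem~\ref{thm:eq} does not provide an efficient algorithm, and we leave open how hard it is to \emph{find} a core stable coalition structure under EQ. We have not tried to minimize the game in Theorem~\ref{thm:empty}. Our constructions rely on large degrees, so it would be interesting to know whether the core under AL is nonempty on trees or on networks of small maximum degree. The sum-based models and the hedonic variants are not covered by our results.

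\end{document}
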